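\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\nomI}{\mathcal{I}^0}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\nxt}{\mathrm{next}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Stability Proof for Multiple Loop Self-Triggered
Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Henriksson, Quevedo, Peters,
Sandberg and Johansson for self-triggered model predictive control of
unconstrained linear processes on a shared network. The optimal prediction is
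treated as a trajectory of least norm. The ultimate bound on the optimal cost at
the sampling instants then follows, with the original constant, from one chain
of inequalities that uses no Riccati equation. The same chain gives a geometric
transient estimate and bounds the state between samples. We assume positive
definite weights, stabilizable down-sampled processes, and enough waiting times
to give each loop its own time slot. The last two conditions hold whenever the
algorithm is defined. Examples show that the constant cannot be lowered in
general, that the bound must be read as a limit superior, and that the original
eigenvalue test does not ensure that the controller exists.
\end{abstract}

\section{Introduction}
Control loops that share a wireless channel have to take turns. A
self-triggered controller suits this situation, since it decides at each sample
when the next one is due, so that the channel can be booked in advance
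\cite{hjt12}. Henriksson, Quevedo, Peters, Sandberg and Johansson \cite{hen15}
let a model predictive controller (MPC) make this decision. Their controller
adds a charge $\alpha/i$ for waiting $i$ steps to a quadratic control cost,
predicts that sampling will have period $p$ afterwards, and picks the cheapest
waiting time that the other loops have left free.

The main result of \cite{hen15} is its Theorem~5, whose single-loop version is
its Theorem~2. It states that the optimal cost of each loop is ultimately
confined to the interval
\begin{equation}\label{eq:interval}
\left[\frac{\alpha}{\gamma},\;
\frac{\alpha}{\epsilon}\Big(\frac1p-\frac{1-\epsilon}{\gamma}\Big)\right],
\end{equation}
where $\gamma$ is the longest waiting time and $\epsilon$ is given by a matrix
inequality. The derivation passes through four lemmas and four earlier theorems.
It relies on the theory of the algebraic Riccati equation and on a criterion for
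controllability under down-sampling.

The contribution of the present paper is a proof that consists of two short
lemmas and one chain of inequalities. Its only outside ingredient is the
projection theorem in Hilbert space. It treats one loop and many loops together,
and it applies whenever the algorithm of \cite{hen15} is defined. The bound is
obtained as a limit superior along the sampling instants, and we show that an
ordinary limit need not exist.

The single-loop scheme goes back to \cite{hen12}; see also \cite{hen14}.
Predictions with a periodic tail are also the basis of rollout methods
\cite{ant14,nis26}, and a first interval of variable length is used for
constrained continuous-time systems in \cite{has16}. These three papers analyze
other triggering rules. We know of no derivation of \eqref{eq:interval} apart
from that of its original authors.

Several of our ingredients are borrowed. Reusing the tail of the previous
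prediction is the standard argument for stability of MPC \cite{may00}. The
comparison with the waiting time $p$, the affine decrease inequality behind
\eqref{eq:interval}, and the count of free slots all come from \cite{hen15}.
Solving linear quadratic problems by projection is classical \cite{lue69}; see
\cite{opm08} for a general treatment of the infinite-horizon problem.

Our proof differs from that of \cite{hen15} in that the optimal control is never
computed. Once predictions are viewed as vectors, all that stability requires of
them can be read off by deleting terms from a sum of squares. This removes the
lifted weighting matrices, both Riccati equations and the controllability
criterion. A direct estimate of the next optimal cost replaces the Lyapunov
difference with undetermined constants, and residues modulo $p$ replace the
reservation of infinite sampling patterns.

Section~\ref{sec:arch} describes the networked system, and
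Section~\ref{sec:cost} minimizes the open-loop cost. Section~\ref{sec:mpc}
recalls the algorithm, which is analyzed in Section~\ref{sec:analysis}.
Section~\ref{sec:examples} contains three examples and
Section~\ref{sec:conclusions} concludes. The whole proof of the stability
theorem is in Appendices~\ref{app:plan}--\ref{app:main}.

\section{Networked Control Architecture}\label{sec:arch}
There are $s\geq1$ processes
\begin{equation}\label{eq:process}
x_\ell(k+1)=A_\ell x_\ell(k)+B_\ell u_\ell(k),\qquad \ell=1,\dots,s.
\end{equation}
Each has symmetric weights $Q_\ell>0$ and $R_\ell>0$ and a sampling weight
$\alpha_\ell\geq0$. The initial states are known to the controller, and at most
one sensor may transmit at each time $k>0$. On receiving a sample, the
controller selects a waiting time and an input, which is held until the next
sample of that loop. Waiting times lie in a finite set $\nomI$ of positive
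integers. We put $\gamma=\max\nomI$ and fix a period $p\in\nomI$.

We omit the index $\ell$ when only one loop is involved, and write
$\|x\|_Q^2=x^TQx$. Holding the input $u$ for $i$ steps takes the state
$x\in\mathbb{R}^n$ to $A^{(i)}x+B^{(i)}u$, where
\begin{equation*}
A^{(i)}=A^i,\qquad B^{(i)}=\sum_{q=0}^{i-1}A^qB.
\end{equation*}

\begin{assumption}\label{ass:stab}
For every loop, $(A^{(p)},B^{(p)})$ is stabilizable.
\end{assumption}

\begin{assumption}\label{ass:slots}
The set $\nomI$ contains $s$ numbers that are pairwise incongruent modulo $p$.
\end{assumption}

Assumption~\ref{ass:slots} is automatic for $s=1$. For several loops,
\cite{hen15} requires $\{1,\dots,s\}\subseteq\nomI$ and $s\leq p$, which implies
it.

\section{Cost Function Minimization}\label{sec:cost}
Fix a loop and count time from its current sample. An \emph{$i$-plan} is a
solution $z=(x(k),u(k))_{k\geq0}$ of \eqref{eq:process} whose input may change
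only at the times $i,\,i+p,\,i+2p,\dots$, and for which
\begin{equation}\label{eq:norm}
\|z\|^2=\sum_{k=0}^{\infty}\Big(\|x(k)\|_Q^2+\|u(k)\|_R^2\Big)
\end{equation}
is finite. The open-loop cost of \cite[Eq.~(4)]{hen15} is $\alpha/i+\|z\|^2$.

\begin{lemma}[Optimal plans]\label{lem:plan}
Let Assumption~\ref{ass:stab} hold. For each $i\in\nomI$ and each $x$, there is
a unique $i$-plan of least norm starting at $x$, and it is linear in $x$. Write
its squared norm as $\|x\|^2_{P^{(i)}}$ and its first input as $-L^{(i)}x$, and
put $F^{(i)}=A^{(i)}-B^{(i)}L^{(i)}$. Then there is a largest
$\epsilon\in(0,1]$ such that
\begin{equation}\label{eq:eps}
{F^{(i)}}^TP^{(p)}F^{(i)}\leq(1-\epsilon)P^{(i)}\qquad\forall\,i\in\nomI.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

The next proposition plays no part in the stability proof. It confirms that
$P^{(i)}$ and $L^{(i)}$, and hence $\epsilon$, agree with the formulas of
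\cite{hen15}. For $P\geq0$, define the symmetric matrix $T_i(P)$ by
\begin{multline}\label{eq:T}
\|x\|^2_{T_i(P)}=\min_u\Big\{\sum_{l=0}^{i-1}\|A^{(l)}x+B^{(l)}u\|_Q^2\\
+i\|u\|_R^2+\|A^{(i)}x+B^{(i)}u\|_P^2\Big\}.
\end{multline}
After completing the square in $u$, the equation $P=T_p(P)$ is the Riccati
equation \cite[Eq.~(6)]{hen15}, while $T_i(P)$ and its minimizing gain are the
expressions in \cite[Eq.~(8)]{hen15}.

\begin{proposition}[Riccati form]\label{prop:riccati}
The equation $P=T_p(P)$ has a solution $P\geq0$ if and only if
$(A^{(p)},B^{(p)})$ is stabilizable. In that case $P^{(p)}$ is the only such
solution, and $P^{(i)}=T_i(P^{(p)})$ with minimizer $u=-L^{(i)}x$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:riccati}.
\end{proof}

\section{Multiple Loop Self-Triggered MPC}\label{sec:mpc}
With the open-loop problem solved, we recall the control law of \cite{hen15}.
Let $k_q^\nxt$ be the transmission time currently booked by loop $q$. The
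waiting times available to loop $\ell$ at time $k$ are
\begin{equation}\label{eq:feasible}
\I_\ell(k)=\{i\in\nomI\mid k+i\not\equiv k_q^\nxt\ (\mathrm{mod}\ p)\ \
\forall\,q\neq\ell\},
\end{equation}
where loops that have not yet booked are ignored.

\begin{algorithm}\label{alg:mpc}
At $k=0$ the loops execute the following steps in the order $\ell=1,\dots,s$.
Afterwards loop $\ell$ executes them whenever $k=k_\ell^\nxt$.
\begin{enumerate}
\item Obtain $x_\ell(k)$ and choose any $i\in\I_\ell(k)$ that minimizes
$\alpha_\ell/i+\|x_\ell(k)\|^2_{P_\ell^{(i)}}$.
\item Hold the input $-L_\ell^{(i)}x_\ell(k)$ for $i$ steps.
\item Book $k_\ell^\nxt=k+i$.
\end{enumerate}
\end{algorithm}

For $s=1$ we have $\I_1(k)=\nomI$, which gives the single-loop algorithm of
\cite{hen15}.

\section{Analysis}\label{sec:analysis}
\subsection{Schedulability}
Each loop occupies one residue class modulo $p$, and it can always stay in that
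class by waiting $p$ steps.

\begin{lemma}[Schedulability]\label{lem:slots}
Let Assumption~\ref{ass:slots} hold. Whichever waiting times are chosen from
\eqref{eq:feasible}, each $\I_\ell(0)$ is nonempty, no two transmissions
collide, and $p\in\I_\ell(k)$ at every sampling instant $k>0$ of loop $\ell$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:slots}.
\end{proof}

\subsection{Stability}
Fix any loop and let $0=k_0<k_1<\cdots$ be its sampling instants. Its optimal
cost at time $k_j$ is
\begin{equation*}
V_j=\min_{i\in\I(k_j)}\Big(\frac{\alpha}{i}+\|x(k_j)\|^2_{P^{(i)}}\Big).
\end{equation*}
Take $\epsilon$ from Lemma~\ref{lem:plan} for this loop, and put
\begin{equation*}
\delta=\frac{\alpha}{p}-\frac{\alpha}{\gamma}\geq0,\qquad
M=\max_{i\in\nomI}\|x(0)\|^2_{P^{(i)}}.
\end{equation*}
We use the convention $0^0=1$.

\begin{theorem}[Practical stability]\label{thm:main}
Let Assumptions~\ref{ass:stab} and~\ref{ass:slots} hold. Then
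Algorithm~\ref{alg:mpc} is well defined and free of collisions. For every loop,
every $j\geq1$ and every $k$ with $k_j\leq k<k_{j+1}$,
\begin{equation}\label{eq:main}
\|x(k)\|_Q^2\leq V_j-\frac{\alpha}{\gamma}
\leq\frac{\delta}{\epsilon}+(1-\epsilon)^jM.
\end{equation}
In particular,
\begin{equation}\label{eq:ultimate}
\frac{\alpha}{\gamma}\leq\liminf_{j\to\infty}V_j\leq\limsup_{j\to\infty}V_j
\leq\frac{\alpha}{\epsilon}\Big(\frac1p-\frac{1-\epsilon}{\gamma}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Exponential stability]\label{cor:exp}
Let Assumptions~\ref{ass:stab} and~\ref{ass:slots} hold. If $p=\gamma$, or if
$\alpha=0$ for the loop considered, then $V_j\to\alpha/\gamma$ and
\begin{equation*}
\|x(k)\|_Q^2\leq(1-\epsilon)^{\lfloor k/\gamma\rfloor}M\qquad\forall\,k\geq0.
\end{equation*}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:exp}.
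\end{proof}

\begin{remark}[Hypotheses]
In \cite{hen15} the pairs $(A_\ell,B_\ell)$ are controllable and $p=p^*$, the
largest $i\in\nomI$ for which no $A_\ell$ has an eigenvalue $\lambda\neq1$ with
$\lambda^i=1$. Theorem~\ref{thm:main} allows this choice and any other.
Assumption~\ref{ass:stab} is weaker than the controllability of the down-sampled
pairs under which the controller is constructed in
\cite[Secs.~V and VII-B]{hen15}. By Proposition~\ref{prop:riccati}, the gains do
not exist without it. Without Assumption~\ref{ass:slots}, the initial bookings
cannot be made. Thus Theorem~\ref{thm:main} covers every instance of
\cite[Thms.~2 and 5]{hen15} in which there is an algorithm to run.
\end{remark}

\begin{remark}[Conclusions]
The bound in \cite{hen15} is written as a limit for $k\to\infty$. The argument
given there bounds the limit superior along the sampling instants, which is
\eqref{eq:ultimate}. Section~\ref{sec:nolimit} shows that the limit itself may
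not exist. Corollaries~1 and~2 of \cite{hen15} assert $x(k)\to0$ when $\alpha=0$
or when no eigenvalue $\lambda\neq1$ has $\lambda^\gamma=1$. The second
condition says that $p^*=\gamma$, so both cases follow from
Corollary~\ref{cor:exp}.
\end{remark}

\section{Examples}\label{sec:examples}
The following examples explain the form of Theorem~\ref{thm:main}. In each of
them $s=1$, $\nomI=\{1,2\}$, the pair $(A,B)$ is controllable, and $p=p^*$. The
numerical values come from Proposition~\ref{prop:riccati}.

\subsection{Sharpness of the Bounds}
Let $A=-1$, $B=Q=1$, $R=2$ and $\alpha=18/5$, so that $p^*=1$. The equation
$P=1+2P/(2+P)$ gives $P^{(1)}=2$ and $F^{(1)}=-1/2$. Since $B^{(2)}=0$, we have
$F^{(2)}=1$ and
\begin{equation*}
P^{(2)}=1+\min_u\{(u-1)^2+4u^2\}+2=19/5.
\end{equation*}
Hence $1-\epsilon=\max\{1/4,\,10/19\}=10/19$, and the interval
\eqref{eq:interval} is $[9/5,\,28/5]$.

Waiting one step costs $18/5+2x^2$ and waiting two costs $(9+19x^2)/5$. If
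$|x(0)|<1$, the second is cheaper and leaves the sampled state unchanged. Thus
$V_j=(9+19x(0)^2)/5$ for all $j$, and every value in $[9/5,\,28/5)$ occurs as a
limit. Neither end of \eqref{eq:interval} can be improved for this system.

\subsection{Oscillation of the Optimal Cost}\label{sec:nolimit}
Let $A=\diag(-1,-2)$, $B=Q=R=I$, $\alpha>0$ and $x(0)=(0,1)^T$. Again $p^*=1$.
For fixed $i$ the two coordinates decouple, so the first stays at zero. On the
second coordinate,
\begin{equation*}
P^{(1)}=2+\sqrt5,\quad F^{(1)}=\frac{-2}{3+\sqrt5},\quad
F^{(2)}=\frac{10}{5+\sqrt5}>1.
\end{equation*}
The sampled state is therefore never zero. The waiting time $1$ is chosen
infinitely often, since otherwise the state would diverge, contrary to
\eqref{eq:main}.

Whenever it is chosen, comparing the two costs gives
$\|x(k_j)\|^2_{P^{(2)}}\geq\alpha/2$, and inequality \eqref{eq:tail} in
Appendix~\ref{app:plan} gives
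\begin{equation*}
V_{j+1}\leq\alpha+\|x(k_{j+1})\|^2_{P^{(1)}}\leq V_j-\|x(k_j)\|_Q^2.
\end{equation*}
So $V_j$ drops by at least a fixed positive amount infinitely often, and it does
not converge.

\subsection{Existence of the Controller}
Let $A=\diag(2,-2)$ and $B=(1,1)^T$. No eigenvalue is a root of unity, so
$p^*=2$. However, $A^{(2)}=4I$ and $B^{(2)}=(3,-1)^T$. Every hold of length two
multiplies $(1,3)\,x$ by four, whatever the input. Hence
Assumption~\ref{ass:stab} fails, and the Riccati equation has no solution
$P\geq0$. The down-sampling criterion as stated in \cite[Lemma~3]{hen15} is
therefore incorrect, and the choice $p=p^*$ cannot replace
Assumption~\ref{ass:stab}.

\begin{remark}
The criterion lacks the discrete form of the non-pathological sampling condition
of \cite{kal63}; compare \cite[Assumption~1]{nis26}. Suppose that $(A,B)$ is
controllable and that the map $\mu\mapsto\mu^p$ is injective on the set formed
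by $1$ and the eigenvalues of $A$. Let $w\neq0$ be a complex row vector with
$wA^p=\nu w$ and $|\nu|\geq1$. Only one factor of
$A^p-\nu I=\prod_{\mu^p=\nu}(A-\mu I)$ is singular, so $wA=\mu w$ for that
$\mu$. Then $wB^{(p)}=(1+\mu+\dots+\mu^{p-1})\,wB\neq0$. This is the Hautus
condition for stabilizability, so Assumption~\ref{ass:stab} holds for this loop.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
Stability of multiple loop self-triggered MPC rests on two facts: the tail of a
plan is a $p$-plan, and the waiting time $p$ is available at every sample after
the first. Whenever the algorithm is defined, these facts give the ultimate
bound of \cite{hen15} at the sampling instants, together with a transient
estimate and a bound on the state between samples. The stability argument uses
nothing else about the network, so it also applies to any other scheduler that
keeps $p$ available.

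\appendices

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
We use the projection theorem: a Hilbert space is the direct sum of any closed
subspace and its orthogonal complement \cite[Ch.~3]{lue69}.

\begin{proof}
Since $Q,R>0$, the norm \eqref{eq:norm} is equivalent to the $\ell^2$ norm. The
$i$-plans are cut out of $\ell^2$ by linear equations in finitely many
coordinates each, so they form a Hilbert space $\HH_i$. The continuous linear
map $z\mapsto x(0)$ takes $\HH_i$ onto $\mathbb{R}^n$. Indeed, from any state,
zero input for $i$ steps followed by a stabilizing feedback updated every $p$
steps gives a geometrically decaying trajectory. Let $\NN$ be the kernel of this
map. Its restriction to $\NN^\perp$ is a linear bijection onto $\mathbb{R}^n$;
call the inverse $z_i$. The $i$-plans starting at $x$ form the set
$z_i(x)+\NN$, and by Pythagoras' theorem $z_i(x)$ is its unique element of least
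norm.

The part of $z_i(x)$ from time $i$ onwards is a $p$-plan starting at
$F^{(i)}x$, and the part before time $i$ costs at least $\|x\|_Q^2$. Hence
\begin{equation}\label{eq:tail}
P^{(i)}\geq Q+{F^{(i)}}^TP^{(p)}F^{(i)}.
\end{equation}
So \eqref{eq:eps} holds for any $\epsilon>0$ small enough that
$\epsilon P^{(i)}\leq Q$ for the finitely many $i\in\nomI$. The set of all
$\epsilon$ satisfying \eqref{eq:eps} is closed, and it is bounded above by $1$
because $P^{(i)}>0$. It therefore has a largest element, which lies in $(0,1]$.
\end{proof}

\section{Proof of Lemma~\ref{lem:slots}}\label{app:slots}
\begin{proof}
At time $0$ the other loops block at most $s-1$ residues modulo $p$, so
$\I_\ell(0)\neq\emptyset$ by Assumption~\ref{ass:slots}. By \eqref{eq:feasible},
each booking keeps the booked times pairwise incongruent, so none collide. When
loop $\ell$ is sampled at $k=k_\ell^\nxt$, the time $k+p$ has the residue that
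loop $\ell$ itself occupies. Hence $p\in\I_\ell(k)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The first assertion follows from Lemmas~\ref{lem:plan} and~\ref{lem:slots}. Let
$W_j$ be the squared norm of the plan selected at $k_j$. The process follows
this plan until $k_{j+1}$, and the sampling charge is at least $\alpha/\gamma$.
Thus
\begin{equation}\label{eq:between}
\|x(k)\|_Q^2\leq W_j\leq V_j-\frac{\alpha}{\gamma},\qquad k_j\leq k<k_{j+1}.
\end{equation}
The waiting time $p$ is available at $k_{j+1}$. Using this and then
\eqref{eq:eps}, we get
\begin{equation*}
V_{j+1}-\frac{\alpha}{\gamma}\leq\delta+\|x(k_{j+1})\|^2_{P^{(p)}}
\leq\delta+(1-\epsilon)W_j.
\end{equation*}
The numbers $b_j=\delta/\epsilon+(1-\epsilon)^jM$ satisfy $W_0\leq b_0$ and
$b_{j+1}=\delta+(1-\epsilon)b_j$. By induction,
$W_j\leq V_j-\alpha/\gamma\leq b_j$ for all $j\geq1$, which proves
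\eqref{eq:main}. Letting $j\to\infty$ gives \eqref{eq:ultimate}, whose
right-hand side equals $\alpha/\gamma+\delta/\epsilon$.
\end{proof}

\section{Proof of Corollary~\ref{cor:exp}}\label{app:exp}
\begin{proof}
Here $\delta=0$, and $k<k_{j+1}\leq(j+1)\gamma$ implies
$j\geq\lfloor k/\gamma\rfloor$. Apply \eqref{eq:main} for $j\geq1$, and
\eqref{eq:between} with $W_0\leq M$ for $j=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:riccati}}\label{app:riccati}
\begin{proof}
Suppose that the pair is stabilizable. An $i$-plan is exactly a hold of length
$i$ followed by a $p$-plan. Minimizing over the $p$-plan first gives
$P^{(i)}=T_i(P^{(p)})$, with minimizer $-L^{(i)}x$. In particular, $P^{(p)}$
solves $P=T_p(P)$.

Conversely, let $P\geq0$ be any solution. Apply the linear minimizer in
\eqref{eq:T}, with $i=p$, every $p$ steps from an arbitrary $x$. Summing
\eqref{eq:T} shows that the resulting trajectory has $\|z\|^2\leq\|x\|_P^2$. As
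$Q>0$, the feedback is stabilizing, and $P^{(p)}\leq P$. Along the optimal
$p$-plan from $x$, using \eqref{eq:T} $r$ times gives
$\|x\|_P^2\leq\|x\|^2_{P^{(p)}}+\|x(rp)\|_P^2$. The last term tends to zero as
$r\to\infty$, so $P\leq P^{(p)}$.
\end{proof}

\end{document}
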